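\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\QB}{\mathcal{R}_{QB}}
\allowdisplaybreaks

\begin{document}

\title{Entropy Characterization for Two Encoders: \\ When Quantization and Binning Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Courtade showed that vector quantization and random binning attain every amplification-masking tradeoff available to two separate encoders. We determine how far this extends for memoryless sources on finite alphabets. The joint entropies of two sources and their two messages are fixed by five numbers, one of which is the mutual information between the messages. We give a single-letter description of the other four, together with the least mutual information compatible with them.

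We then classify all linear objectives in the five numbers. For each objective, either quantization and binning are optimal for every source, or there is a source on which they are strictly suboptimal, even when applied to super-symbols of any fixed length. Apart from explicit degenerate cases, the second alternative holds exactly when the mutual information between the messages has positive weight, however small.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose two encoders observe the components of an i.i.d.\ pair $(X^n,Y^n)$ and send messages $F=f_x(X^n)$ and $G=f_y(Y^n)$. Building on \cite{CW}, Courtade \cite{Courtade} found all values that
\begin{align*}
\frac1n I(X^n;F,G) \quad\mbox{and}\quad \frac1n I(Y^n;F,G)
\end{align*}
can take at given rates. He showed that each such pair is reached by vector quantization and random binning. He contrasted this with three sources, where the linear codes of K\"orner and Marton \cite{KM} do better.

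These two quantities are only part of the entropy characterization problem \cite{CK} for $(X^n,Y^n,F,G)$. Consider the example in \cite{Courtade}, where two companies release digests of their customer databases. A regulator may limit what is revealed about the two databases jointly. A buyer who pays by the bit wants the overlap $I(F;G)$ to be small. An auditor who must test whether the digests concern the same customers wants it to be large. For which objectives do the simple codes remain optimal?

We answer this for every linear combination of the joint entropies of the four variables. Quantization and binning always make the overlap as small as the other entropies permit. In contrast, every nondegenerate objective that rewards overlap has a source on which they fail. The boundary of the simple theory therefore runs through the two-encoder problem itself.

Maximizing $I(F;G)$ at given rates has been studied in distributed hypothesis testing \cite{Han}, pattern recognition \cite{WO} and biclustering \cite{PPM}, where inner and outer bounds are given. The single-letter extremes of $I(U;V)$ are studied in \cite{DOS,Pichler}. Biclustering is a two-parameter subfamily of the objectives treated here. For rate-distortion problems, the Berger--Tung scheme can be beaten when the sources have a common or nearly common part \cite{WKA,SP}.

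Two ideas are borrowed. Our converse uses the auxiliary variables of \cite[App.~E]{CW}. Our counterexample is inspired by an example of Kaced and Romashchenko \cite{KR} on non-Shannon inequalities. There, two random points are nearly independent given a line through them, and also given a parabola through them, but the two curves together determine the points up to order. Most of our work goes into building a source on which this configuration beats every single-letter test channel.

Section \ref{sec:results} contains the definitions and results, Section \ref{sec:proofs} the proofs, and Section \ref{sec:conc} some open questions. Three lemmas are proved in the Appendix.

\section{Problem Statement and Results}\label{sec:results}

All alphabets are finite and logarithms are natural. We write $t^+=\max\{t,0\}$ and $[N]=\{1,\dots,N\}$. A \emph{source} is a distribution $p(x,y)$, and $(X^n,Y^n)$ consists of $n$ independent draws from it. A \emph{code} is any pair $F=f_x(X^n)$, $G=f_y(Y^n)$. A \emph{test channel} is a triple $(Q,U,V)$ such that $Q$ is independent of $(X,Y)$ and $U\leftrightarrow X\leftrightarrow Y\leftrightarrow V$ is a Markov chain given $Q$.

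\subsection{The Entropy Region}

The \emph{profile} of a code is the vector $(i,j_x,j_y,s_x,s_y)$, where
\begin{gather*}
ni=I(F;G),\quad nj_x=I(F;Y^n),\quad nj_y=I(G;X^n),\\
ns_x=H(F|Y^n),\quad ns_y=H(G|X^n).
\end{gather*}
For a given source, the profile determines all normalized joint entropies of $(X^n,Y^n,F,G)$. For instance, $H(F)=n(j_x+s_x)$.

\begin{definition}
The entropy region $\R$ is the closure of the set of profiles of codes of all blocklengths.
\end{definition}

\begin{definition}\label{def:QB}
The quantize-and-bin region $\QB$ is the closed convex hull of the vectors satisfying
\begin{align}
\left.\begin{array}{l}
i=\big(I(U;V|Q)-\delta_x-\delta_y\big)^+\\
j_x=I(U;Y|Q)-\delta_x\geq 0\\
j_y=I(V;X|Q)-\delta_y\geq 0\\
I(U;X|Y,Q)\leq s_x\leq H(X|Y)\\
I(V;Y|X,Q)\leq s_y\leq H(Y|X)
\end{array}\right\}\label{eqn:QB}
\end{align}
for some test channel and some $\delta_x,\delta_y\geq0$. The region $\QB^{(k)}$ is $1/k$ times the quantize-and-bin region of the source $(X^k,Y^k)$.
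\end{definition}

In the corresponding scheme, each encoder quantizes its sequence, removes $\delta_x$ or $\delta_y$ nats per symbol from the index by binning, and may append a bin index of the sequence itself. It suffices to take $|\mathcal U|\leq|\mathcal X|$, $|\mathcal V|\leq|\mathcal Y|$ and $|\mathcal Q|\leq 6$.

\begin{theorem}\label{thm:lower}
For every source,
\begin{align*}
\QB\subseteq\R\subseteq\QB+\{(t,0,0,0,0):t\geq0\}.
\end{align*}
\end{theorem}

Thus $\QB$ gives the attainable values of $(j_x,j_y,s_x,s_y)$ and, for each of them, the least attainable $i$. Applying the theorem to $(X^k,Y^k)$ shows that $\QB^{(k)}\subseteq\R$ for all $k$.

\subsection{A Classification of Linear Objectives}

The region $\R$ is convex by timesharing, so it is described by the maxima of the objectives
\begin{align*}
J_w=\gamma i-\lambda_xj_x-\lambda_yj_y-\nu_xs_x-\nu_ys_y,
\end{align*}
where $w=(\gamma,\lambda_x,\lambda_y,\nu_x,\nu_y)$ ranges over $\mathbb R^5$.

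\begin{definition}
The vector $w$ is \emph{attractive} if
\begin{align}
\gamma>\lambda_x^++\lambda_y^+\label{eqn:attr}
\end{align}
and each of the pairs $(\nu_x,\nu_y)$, $(\lambda_x,\nu_x)$, $(\lambda_y,\nu_y)$ contains a positive number.
\end{definition}

If both messages carry a price, so that $\nu_x,\nu_y>0$, only \eqref{eqn:attr} needs checking. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $w\in\mathbb R^5$.

(a) If $w$ is not attractive, then every source satisfies
\begin{align*}
\max_{\R}J_w=\max_{\QB}J_w.
\end{align*}

(b) If $w$ is attractive, then there is a source, on finite alphabets depending on $w$, such that
\begin{align}
\max_{\R}J_w>\max_{\QB^{(k)}}J_w\quad\mbox{for every }k\geq1.\label{eqn:strict}
\end{align}
Moreover, on suitable alphabets, the inequality for $k=1$ holds on a nonempty open set of sources.
\end{theorem}

In particular, the single-letter formula fails for some sources of full support. To see how sharp the transition is, consider
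\begin{align*}
&\big[I(F;Y^n)-H(F|Y^n)\big]\\
&\quad+\big[I(G;X^n)-H(G|X^n)\big]+\gamma I(F;G).
\end{align*}
At $\gamma=0$ this is a sum of two unrelated information bottleneck problems. Quantization and binning are optimal for all sources if $\gamma\leq0$, and this is false for every $\gamma>0$.

The biclustering objective $I(F;G)-\mu_xH(F)-\mu_yH(G)$, with $\mu_x,\mu_y>0$, has maximum zero when $\mu_x+\mu_y\geq1$. In all other cases it is attractive. Hence, at every nontrivial slope, some source beats the single-letter value $\max\{I(U;V)-\mu_xI(U;X)-\mu_yI(V;Y)\}$.

\subsection{Connection to Amplification and Masking}

The problem of \cite{Courtade} lies on the solvable side. It remains there when the information revealed about the pair $(X^n,Y^n)$ is prescribed as well.

\begin{corollary}\label{cor:three}
Consider codes in which $F$ and $G$ take at most $e^{nR_x}$ and $e^{nR_y}$ values. The closure of the set of triples
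\begin{align*}
\tfrac1n\big(I(X^n;F,G),\,I(Y^n;F,G),\,I(X^n,Y^n;F,G)\big)
\end{align*}
consists of the $(\Delta_X,\Delta_Y,\Delta)$ for which some test channel gives
\begin{align*}
\Delta-\Delta_Y&=I(U;X|Y,Q)\leq R_x,\\
\Delta-\Delta_X&=I(V;Y|X,Q)\leq R_y,\\
\Delta&\leq\min\{\Delta_X+\Delta_Y,\ I(U,V;X,Y|Q)\},\\
\Delta&\leq\min\{R_x,I(U;X|Q)\}\\
&\qquad+\min\{R_y,I(V;Y|Q)\}.
\end{align*}
\end{corollary}

The region of \cite[Theorem 2]{Courtade} is the projection onto the first two coordinates. The third coordinate also fixes the remaining dependence between the sources, since $\frac1nI(X^n;Y^n|F,G)=I(X;Y)+\Delta-\Delta_X-\Delta_Y$.

\section{Proofs of Main Results}\label{sec:proofs}

\begin{IEEEproof}[Proof of Theorem \ref{thm:lower}]
\emph{Converse Part:} Fix a code and put $Q_t=(X^{t-1},Y_{t+1}^n)$. This is independent of $(X_t,Y_t)$. Given $Q_t$, the variables $(X_t,Y_t)$, $X_{t+1}^n$ and $Y^{t-1}$ are mutually independent. Hence, with $T$ uniform on $[n]$, the choice $Q=(T,Q_T)$, $U=F$, $V=G$ is a test channel for $(X,Y)=(X_T,Y_T)$.

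Since $Y^{t-1}\leftrightarrow X^{t-1}\leftrightarrow(F,X_t^n,Y_t^n)$,
\begin{align*}
ns_x=\sum_tI(F;X_t|X^{t-1},Y^n)=nI(U;X|Y,Q).
\end{align*}
Expanding in the reverse order gives $s_y=I(V;Y|X,Q)$. Next,
\begin{align*}
nj_x=\sum_tI(F,Y_{t+1}^n;Y_t)\leq\sum_tI(F,Q_t;Y_t)=nI(U;Y|Q),
\end{align*}
and likewise $j_y\leq I(V;X|Q)$. Let $\delta_x,\delta_y\geq0$ be the two slacks. The same argument bounds $I(X^n;F,G)$, so
\begin{align}
H(F,G)&=I(X^n;F,G)+H(G|X^n)\notag\\
&\leq nI(X;U,V|Q)+nI(V;Y|X,Q)\notag\\
&=nI(U,V;X,Y|Q).\label{eqn:joint}
\end{align}
We also have $H(F)=n(I(U;X|Q)-\delta_x)$ and $H(G)=n(I(V;Y|Q)-\delta_y)$. The Markov chain gives
\begin{align}
I(U;V|Q)&=I(U;X|Q)+I(V;Y|Q)\notag\\
&\qquad-I(U,V;X,Y|Q).\label{eqn:markov}
\end{align}
Therefore $i\geq(I(U;V|Q)-\delta_x-\delta_y)^+$, which proves the second inclusion.

\emph{Direct Part:} Fix a point satisfying \eqref{eqn:QB}. Below, relations between entropies hold up to $n\epsilon$, where $\epsilon$ can be made arbitrarily small.

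\textbf{Quantization.} Draw independent codebooks of rates just above $I(U;X|Q)$ and $I(V;Y|Q)$, along a fixed typical timesharing sequence. By the covering and Markov lemmas \cite[Ch.~12]{EK}, there are indices $A=A(X^n)$ and $B=B(Y^n)$ whose codewords are jointly typical with $(X^n,Y^n)$ with probability near one. By Markov's inequality and \eqref{eqn:markov}, we may also assume that at most $e^{n(I(U,V;X,Y|Q)+\epsilon)}$ pairs of codewords are jointly typical.

Counting conditionally typical source sequences gives
\begin{gather*}
H(A|Y^n)\geq nI(U;X|Y,Q),\quad I(A;Y^n)\geq nI(U;Y|Q),\\
H(A,B)\geq nI(U,V;X,Y|Q).
\end{gather*}
The first two left sides add up to $H(A)\leq nI(U;X|Q)$, so these bounds are equalities. The third is an equality by the count of typical pairs. The index $B$ is treated symmetrically.

\textbf{Binning.} We use a standard fact (cf.\ \cite{YAG}). Take $m$ i.i.d.\ copies of finite variables $(A,B,C)$, and let $F,G$ be independent random binnings of $A^m,B^m$ at rates $r,r'$. As $m\to\infty$, $\frac1mH(F,G|C^m)$ converges in probability to
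\begin{align}
\min\{r+r',\ r+H(B|C),\ H(A|C)+r',\ H(A,B|C)\}.\label{eqn:bin}
\end{align}
Indeed, each term is an upper bound for every binning. Conversely, restrict to typical sequences. The expected conditional mass of the bin pair containing a given $(a^m,b^m)$ is at most a sum of four exponentials with these exponents, according to which of the two sequences differ. Jensen's inequality gives the matching lower bound in expectation.

Bin the two quantization indices at rates $r_x=I(U;X|Q)-\delta_x$ and $r_y=I(V;Y|Q)-\delta_y$ per source symbol. Apply \eqref{eqn:bin} with $C$ constant, $C=X^n$ and $C=Y^n$, also with one of the rates set to zero. We obtain the point \eqref{eqn:QB} with $s_x,s_y$ at their lower limits.

Finally, repeat the resulting code and append to $F$ a random bin index of the $x$-sequence, at any rate up to $\frac1nH(X^n|F,Y^n)=H(X|Y)-s_x$. By \eqref{eqn:bin}, this index is asymptotically uniform and independent of the old message and the $y$-sequence. It raises $s_x$ by its rate and leaves the other four coordinates unchanged. Do the same for $G$. Timesharing completes the first inclusion.

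For the cardinality bounds, consider the five mutual informations in \eqref{eqn:QB}. Any linear combination of them is maximized with $Q$ constant. The support lemma \cite{CK}, applied first to $U$ and then to $V$, gives $|\mathcal U|\leq|\mathcal X|$ and $|\mathcal V|\leq|\mathcal Y|$. Carath\'eodory's theorem then gives $|\mathcal Q|\leq6$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:three}]
Every code has $n\Delta=H(F,G)$, $\Delta-\Delta_Y=s_x$ and $\Delta-\Delta_X=s_y$. Also $s_x+s_y\leq\Delta$, which is the condition $\Delta\leq\Delta_X+\Delta_Y$. Necessity follows from the converse above, using \eqref{eqn:joint} and $H(F,G)\leq H(F)+H(G)$.

Conversely, the conditions let us write $\Delta=r_x+r_y$ with
\begin{align*}
I(U;X|Y,Q)\leq r_x\leq\min\{R_x,I(U;X|Q)\}
\end{align*}
and the symmetric bounds on $r_y$. Quantizing and binning at these rates attains the triple.
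\end{IEEEproof}

\medskip
For Theorem \ref{thm:main} it helps to allow a third variable $Z$, which neither encoder sees. Given a triple $(X,Y,Z)$, reals $(a,b,c,d)$ and channels $p(u|x),p(v|y)$, define
\begin{align}
\Psi(U,V)={}&H(X,Y|U,V,Z)-aH(X|U)-bH(Y|V)\notag\\
&+cH(X|U,Y,Z)+dH(Y|V,X,Z).\label{eqn:Psi}
\end{align}
Let $\Psi_k$ be the supremum of this quantity for the triple $(X^k,Y^k,Z^k)$ of $k$ independent copies. Product channels show that $\Psi_k$ is superadditive in $k$. We say that the triple \emph{has a gap} if $\Psi_2>2\Psi_1$.

\begin{lemma}\label{lem:gap}
If $0<a<1+c$ and $0<b<1+d$, then some triple has a gap.
\end{lemma}

\begin{lemma}\label{lem:pad}
Let $b<1+d$. If some triple has a gap for $(a,b,0,d)$, then for every real $c$ some triple has a gap for $(a,b,c,d)$.
\end{lemma}

\begin{lemma}\label{lem:remove}
Let $a,b>0$ and $a+b>1$. If some triple has a gap, then so does some triple in which $Z$ is constant.
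\end{lemma}

Lemma \ref{lem:gap} is proved at the end of this section, and the other two in the Appendix.

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
\emph{Part (a):} The case $\gamma\leq0$ follows from Theorem \ref{thm:lower}, so let $\gamma>0$. Take the profile of any code, with the test channel and slacks supplied by the converse above. Note that $i\leq j_x,j_y\leq I(X;Y)$. In each case we give a point of $\QB$ that is at least as good.

Suppose $\gamma\leq\lambda_x^++\lambda_y^+$. Then $\gamma i-\lambda_x^+j_x-\lambda_y^+j_y\leq0$. If $\lambda_x>0$, make $U$ constant and $\delta_x=0$. If $\lambda_y>0$, do the same for $V$. Keep $s_x$ and $s_y$. This sets the three terms just displayed to zero and changes no other term.

Now suppose \eqref{eqn:attr} holds. If $\lambda_x,\nu_x\leq0$, take $U=X$ and $\delta_x=0$. This raises $i$ to $j_y$ and maximizes $j_x$ and $s_x$. The case $\lambda_y,\nu_y\leq0$ is symmetric. If $\nu_x,\nu_y\leq0$, then $U=X$, $V=Y$ is optimal, since \eqref{eqn:attr} gives
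\begin{align*}
\gamma i-\lambda_xj_x-\lambda_yj_y\leq(\gamma-\lambda_x-\lambda_y)I(X;Y).
\end{align*}

\emph{Part (b):} Scale $w$ so that $\gamma=1$, and put
\begin{align*}
a&=1-\lambda_x,& c&=\nu_x^+-\lambda_x,\\
b&=1-\lambda_y,& d&=\nu_y^+-\lambda_y.
\end{align*}
By \eqref{eqn:attr}, $a,b>0$ and $a+b>1$.

We first evaluate $J_w$ on $\QB$. In \eqref{eqn:QB}, $J_w$ is convex in $(\delta_x,\delta_y)$, so each of these may be taken at an end of its range. If $\delta_x=I(U;Y|Q)$, then $i=j_x=0$, and the same point is obtained with $U$ constant and $\delta_x=0$. The same holds for $\delta_y$. So we may take $\delta_x=\delta_y=0$. After optimizing $s_x$ and $s_y$, the objective is an average over $Q$, so we may also take $Q$ constant. Then
\begin{align*}
i&=I(X;Y)+H(X,Y|U,V)\\
&\qquad-H(X|U)-H(Y|V),\\
j_x&=I(X;Y)+H(X|U,Y)-H(X|U),\\
\max(-\nu_xs_x)&=-\nu_xH(X|Y)+\nu_x^+H(X|U,Y),
\end{align*}
with symmetric formulas for $y$. Let $J^0$ be the value of $J_w$ at the code $F=X$, $G=Y$. With $Z$ constant, we conclude that
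\begin{align}
\max_{\QB^{(k)}}J_w=J^0+\Psi_k/k.\label{eqn:value}
\end{align}

If $\nu_x,\nu_y>0$, Lemma \ref{lem:gap} gives a triple with a gap. Otherwise, by symmetry, $\nu_x\leq0$. Attractiveness then gives $\lambda_x>0$ and $\nu_y>0$, that is, $a<1$ and $b<1+d$. In this case apply Lemma \ref{lem:gap} to $(a,b,0,d)$, followed by Lemma \ref{lem:pad}.

In either case, Lemma \ref{lem:remove} yields a source with $\Psi_2>2\Psi_1$. By \eqref{eqn:value} and $\QB^{(2)}\subseteq\R$, it satisfies \eqref{eqn:strict} for $k=1$. The conditional entropy of a variable on a fixed alphabet is uniformly continuous in the joint law, whatever the conditioning alphabet. Hence $\Psi_1$ and $\Psi_2$ are continuous in the source, and the gap persists on an open set.

To handle all $k$ at once, modify this source so that with probability $1/2$ both encoders see a new blank symbol. Write $\Psi'_k$ for the new suprema, and $B$ for the pattern of blanks in $k$ symbols. Appending $B$ to both $U$ and $V$ changes \eqref{eqn:Psi} by
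\begin{align*}
aH(B|U)+bH(B|V)-H(B|U,V)\geq0.
\end{align*}
The channels can then be optimized separately for each pattern. Thus $\Psi'_k=\E\Psi_N$, where $N$ is binomial$(k,1/2)$ and $\Psi_0=0$.

By superadditivity, $\Psi_m/m$ converges to $\Psi_\infty=\sup_m\Psi_m/m$. Hence $\Psi'_k/k\to\Psi_\infty/2$. On the other hand, $\Psi_1<\Psi_\infty$ and $\Pr[N=1]>0$, so $\Psi'_k/k<\Psi_\infty/2$ for every $k$. Now \eqref{eqn:value} gives \eqref{eqn:strict}.
\end{IEEEproof}

\medskip
The idea behind Lemma \ref{lem:gap} is as follows. Each encoder sees a point of $\mathbb F_q^3$, and the source is arranged so that its best description is a line through that point. Occasionally the two encoders see the same point, under unrelated labelings of the space. Lines chosen one symbol at a time then identify the point, and nothing is left in the first term of \eqref{eqn:Psi}. With two symbols, each encoder can send the line through its two points. Neither line reveals their order, so one bit remains.

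Let $q$ be a large prime and $\Omega=\mathbb F_q^3$. In the rest of this section, $o(1)$ refers to $q\to\infty$ and is uniform over all channels. Let $\mathcal P$ be the ten-dimensional space of polynomials on $\Omega$ of degree at most two. For $A\subseteq\Omega$, let $\rho(A)$ be the dimension of the space of their restrictions to $A$. A line has $\rho=3$. For a distribution $P$ on $\Omega$, put
\begin{align*}
A(P)&=\{\omega:P(\omega)\geq q^{-4}\},\\
D(P)&=\log q-H(P)+\tfrac25\big(\rho(A(P))-3\big)\log q.
\end{align*}
The \emph{defect} $D(P)$ vanishes when $P$ is uniform on a line. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:lines}
For each large prime $q$ there is a permutation $\sigma$ of $\Omega$ with the following property. If $W$ is uniform on $\Omega$ and $U\leftrightarrow W\leftrightarrow V$, then
\begin{align*}
H(W|U,V)\leq80\,\E\big[D(P_{W|U})+D(P_{\sigma(W)|V})\big]+o(1).
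\end{align*}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem:gap}]
Fix $\theta>0$ and $\epsilon=\theta/80$, independent of $q$, so small that $\theta\leq\min\{a,b\}$ and
\begin{align*}
a+3\theta\leq(1-\epsilon)(1+c),\quad b+3\theta\leq(1-\epsilon)(1+d).
\end{align*}

\textbf{The triple.} Let $M=q^4$ and $\tau=2/(5M)$. Each of $X=(W,\Phi)$ and $Y=(W',\Phi')$ is uniform on $\Omega\times\mathcal P^M$. Define four views of such a symbol:
\begin{align*}
t_0(X)&=\mbox{constant},& t_1(X)&=\Phi,\\
t_2(X)&=(W,\Phi(W)),& t_3(X)&=X.
\end{align*}
There are two modes, and $Z$ records which one occurs.

With probability $\epsilon$ the symbols are \emph{coupled}. Then $W,\Phi,\Phi'$ are independent, $W'=\sigma(W)$, and $Z$ reveals $(\Phi,\Phi')$.

Otherwise $X$ and $Y$ are independent, and $Z$ reveals $T=(S,t_S(X))$ and $T'=(S',t_{S'}(Y))$. Here $S$, $S'$ and $(X,Y)$ are independent. The law of $S$ is chosen so that $(1-\epsilon)(1+c)\Pr[S=s]$ equals
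\begin{align}
a-\theta,\qquad 2\theta,\qquad(1+\tau)\theta\label{eqn:weights}
\end{align}
for $s=0,1,2$, with the remaining probability on $s=3$. This is possible by the choice of $\theta$. The law of $S'$ is defined in the same way from $b$ and $d$. In the coupled mode, set $T=(3,X)$ and $T'=(3,Y)$ as a matter of notation.

Consider $k$ copies, and let $W_C$ list the points $W$ of the coupled symbols. Given $Z^k$, this list is a function of $X^k$ and also of $Y^k$. Given $(Z^k,W_C)$, the blocks $X^k$ and $Y^k$ are independent, with the laws they have given $T^k$ and $T'^k$. The chain rule therefore gives
\begin{align}
\Psi(U,V)={}&\big[(1+c)H(X^k|U,T^k)-aH(X^k|U)\big]\notag\\
&+\big[(1+d)H(Y^k|V,T'^k)-bH(Y^k|V)\big]\notag\\
&+H(W_C|U,V,Z^k).\label{eqn:split}
\end{align}

\textbf{One symbol.} For $k=1$, by \eqref{eqn:weights}, the first bracket equals $\theta\psi(U)$, where
\begin{align*}
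\psi(U)={}&2H(X|U,\Phi)-H(X|U)\\
&+(1+\tau)H(X|U,W,\Phi(W)).
\end{align*}
Put $\eta=H(\Phi(W)|U,W)$. We have
\begin{align*}
H(X|U)&\geq H(W|U,\Phi)+H(\Phi|U,W),\\
H(X|U,W,\Phi(W))&=H(\Phi|U,W)-\eta,
\end{align*}
and hence
\begin{align}
\psi(U)\leq H(W|U,\Phi)+\tau H(\Phi|U)-\eta.\label{eqn:psi1}
\end{align}

Let $A=A(P_{W|U,\Phi})$, and let $\Phi_A$ be the restriction of $\Phi$ to $A$. Write $\pi_\omega(\cdot|u)$ for the law of $\Phi(\omega)$ given $U=u$ and $W=\omega$. The indicator of $\omega\in A$ is at most $q^4P_{W|U,\Phi}(\omega)$. Bounding entropy by cross-entropy,
\begin{align*}
H(\Phi_A|U,A)\leq\E\sum_{\omega\in A}\log\frac1{\pi_\omega(\Phi(\omega)|U)}\leq q^4\eta.
\end{align*}
Also $H(A)\leq q^3$, and $(A,\Phi_A)$ leaves $q^{M(10-\rho(A))}$ possibilities for $\Phi$. Thus
\begin{align*}
H(\Phi|U)\leq q^3+q^4\eta+M\big(10-\E\rho(A)\big)\log q.
\end{align*}
Substitute this into \eqref{eqn:psi1}. Since $\tau q^4=\tau M=2/5$,
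\begin{align}
\psi(U)\leq\tfrac{19}5\log q-\E D(P_{W|U,\Phi})+o(1).\label{eqn:psi2}
\end{align}
The same bound holds for the second encoder.

The last term of \eqref{eqn:split} equals $\epsilon H(W|U,\Phi,V,\Phi')$, computed in the coupled mode. There $(U,\Phi)\leftrightarrow W\leftrightarrow(V,\Phi')$, so Lemma \ref{lem:lines} applies. The laws of $(X,U)$ and of $(Y,V)$ do not depend on the mode. As $80\epsilon=\theta$, the defects cancel those in \eqref{eqn:psi2}, leaving
\begin{align}
\Psi_1\leq\tfrac{38}5\theta\log q+o(1).\label{eqn:one}
\end{align}

\textbf{Two symbols.} Let $\ell$ be the line through $W_1$ and $W_2$. If the points coincide, let it be a uniformly random line through that point. Let $U$ consist of $\ell$ and the restrictions of $\Phi_1,\Phi_2$ to $\ell$. Define $V$ from $Y^2$ in the same way.

Given $U$, the variables $(W_1,W_2)$, $\Phi_1$ and $\Phi_2$ are independent. Each $W_t$ is uniform on $\ell$, each $\Phi_t$ has entropy $7M\log q$, and $\Phi_t(W_t)$ is determined by $W_t$. So for either symbol,
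\begin{align*}
\psi(U)=\big(2-(1+7M)+7M(1+\tau)\big)\log q=\tfrac{19}5\log q.
\end{align*}
Moreover $H(W_1,W_2|\ell)\geq(1-q^{-3})\log(q(q-1))$, so
\begin{align*}
I(X_1;X_2|U)=I(W_1;W_2|\ell)=o(1).
\end{align*}
The entropies $H(X^2|U)$ and $H(X^2|U,T^2)$ differ from $\sum_tH(X_t|U)$ and $\sum_tH(X_t|U,T_t)$ by at most this amount. Hence each bracket in \eqref{eqn:split} equals $\frac{38}5\theta\log q+o(1)$.

Both symbols are coupled with probability $\epsilon^2$. In that event, exchanging $W_1$ and $W_2$ does not change the conditional law of $(U,V,Z^2)$. The last term of \eqref{eqn:split} is thus at least $\epsilon^2(1-q^{-3})\log2$. Comparing with \eqref{eqn:one},
\begin{align*}
\Psi_2-2\Psi_1\geq\epsilon^2\log2-o(1),
\end{align*}
which is positive for large $q$.
\end{IEEEproof}

\section{Concluding Remarks}\label{sec:conc}

For two separately encoded memoryless sources on finite alphabets, we have identified the linear entropy objectives for which quantization and binning are always optimal. Amplification and masking are solvable because overlap between the messages never helps there, and independent random codebooks minimize it. Any nondegenerate reward for overlap can be exploited, on a suitable source, by encoders that act jointly on several symbols.

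The negative result has two limits. It concerns the regions $\QB^{(k)}$, and does not exclude a computable formula of another kind for a given attractive objective. Also, our sources have very large alphabets and the gains are small. We do not know what happens for binary or jointly Gaussian sources.

\appendix

We use Fano's inequality in the following form. If $A$ takes at most $m$ values given $B$, and can be guessed from $B$ with error probability $P_e$, then for every $r\geq1$,
\begin{align}
H(A|B)\leq P_e\log(mr)+1/r.\label{eqn:fano}
\end{align}
This holds because the binary entropy of $P_e$ is at most $P_e\log r+\log(1+1/r)$.

\begin{IEEEproof}[Proof of Lemma \ref{lem:pad}]
Identify $\mathcal X$ with a cyclic group and put $h=\log|\mathcal X|$. Take an integer $L\geq(1+|d|)/(1+d-b)$. Let $E=(E_1,\dots,E_L)$ be uniform on $\mathcal X^L$ and $S$ uniform on $[L]$, independent of each other and of the given triple. The new triple is $(X,\tilde Y,\tilde Z)$, where
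\begin{align*}
\tilde Y=(Y,E),\qquad\tilde Z=(Z,S,E_S-X).
\end{align*}
Since $(\tilde Y,\tilde Z)$ determines $X$, the term of \eqref{eqn:Psi} with coefficient $c$ vanishes.

Take any channels $p(u|x)$ and $p(v|\tilde y)$. Averaging over $E$ makes the second a channel from $Y$. Put $\iota=I(E;V|Y)$ and $\iota_1=I(E_S;V|Y,S)$. Independence of the $E_l$ gives $\iota_1\leq\iota/L$. Let
\begin{align*}
\beta=H(E|Y,V,S,E_S)=(L-1)h-\iota+\iota_1.
\end{align*}
Using $(X,Z,U)\leftrightarrow Y\leftrightarrow(E,S,V)$, we find
\begin{align*}
H(X,\tilde Y|U,V,\tilde Z)&\leq H(X,Y|U,V,Z)+\beta,\\
H(\tilde Y|V,X,\tilde Z)&=H(Y|V,X,Z)-\iota_2+\beta,\\
H(\tilde Y|V)&=H(Y|V)+Lh-\iota,
\end{align*}
where $\iota_2=I(Y;E_S|V,X,Z,S)$ lies in $[0,\iota_1]$.

Write $\Psi$ for the old functional, with $c=0$, and $\tilde\Psi$ for the new one. With $C=(1+d)(L-1)h-bLh$,
\begin{align*}
\tilde\Psi(U,V)&\leq\Psi(U,V)+C-(1+d-b)\iota+(1+|d|)\iota_1\\
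&\leq\Psi_1+C.
\end{align*}
On two symbols, use channels that ignore $E$. The added components of $\tilde Z$ are then independent of the old triples and of $(U,V)$, so $\tilde\Psi=\Psi+2C$. Hence $\tilde\Psi_2-2\tilde\Psi_1\geq\Psi_2-2\Psi_1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:remove}]
We give the encoders the two ends of an edge of a sparse graph, with $Z$ as the edge label. Each end is independent of the triple, and neither encoder will gain by withholding it.

\textbf{The source.} Let $m$ be large, $r=m|\mathcal Z|$ and $s=\lceil e^m\rceil$. In this proof, $o(1)$ refers to $m\to\infty$ and is uniform over channels. Choose independent uniform permutations $\pi_{z,j}$ of $[N]$, for $z\in\mathcal Z$ and $j\in[m]$. They form an $r$-regular bipartite multigraph. The following hold with probability tending to one as $N\to\infty$.

(i) Every set of $t\leq s$ vertices on one side has at least $(r-1)t$ neighbors.

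(ii) For all $z$ and all $A,B\subseteq[N]$, the fraction of pairs $(k,j)$ with $k\in A$ and $\pi_{z,j}(k)\in B$ is within $m^{-1/2}$ of $|A||B|/N^2$.

Indeed, a violation of (i) is a subgraph of bounded size with more edges than vertices, and the expected number of these is $O(1/N)$. By Hoeffding's bound for sampling without replacement \cite{Hoeffding}, each of the $|\mathcal Z|4^N$ conditions in (ii) fails with probability at most $2e^{-2N}$. Fix permutations satisfying both.

Let $K$ and $J$ be uniform on $[N]$ and $[m]$, independent of each other and of $(X,Y,Z)$. Put
\begin{align*}
K'=\pi_{Z,J}(K),\quad X^*=(X,K),\quad Y^*=(Y,K').
\end{align*}
Write $\Psi^*$ for \eqref{eqn:Psi} on this source, with no third variable. Each of $K,K'$ is uniform and independent of $(X,Y,Z,J)$, and $(K,K')\leftrightarrow Z\leftrightarrow(X,Y)$. By (i) with $t=1$, the pair $(K,K')$ determines $Z$ except with probability at most $2/m$. So
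\begin{align}
H(Z|K,K')=o(1).\label{eqn:Zknown}
\end{align}
Given two-symbol channels for the old triple, append both copies of $K$ to $U$ and both copies of $K'$ to $V$. By \eqref{eqn:Zknown}, this shows $\Psi_2^*\geq\Psi_2-o(1)$. It remains to prove $\Psi_1^*\leq\Psi_1+o(1)$.

\textbf{Revealing the vertices.} Take any channels from $X^*$ and $Y^*$, and put $h=H(K|U)$, $h'=H(K'|V)$. We claim that
\begin{align}
H(K|U,K')+H(K'|V,K)\leq o(1)\,(1+h+h').\label{eqn:expand}
\end{align}

Given $U=u$, rank the vertices $k$ by decreasing $p(k|u)$. Guess that $K$ is the best-ranked neighbor of $K'$. By (i), for each $t\leq s$, at most $t$ of the edges at the first $t$ vertices lead to a wrong guess. Each edge at $k$ has conditional probability at most $p(k|u)/m$, because $J$ is independent of $(K,Z,U)$. Summation by parts shows that the probability of an error with rank at most $s$ is at most $1/m$.

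The rank of $k$ is at most $1/p(k|u)$, so the rank of $K$ exceeds $s$ with probability at most $h/\log s$. Thus $P_e\leq(1+h)/m$, and \eqref{eqn:fano} gives
\begin{align*}
H(K|U,K')\leq\frac{1+h}m\log r^2+\frac1r.
\end{align*}
The other term is symmetric, so \eqref{eqn:expand} holds.

Let $U'=(U,K)$ and $V'=(V,K')$. By the chain rule,
\begin{align*}
&\Psi^*(U,V)-\Psi^*(U',V')=H(K,K'|U,V)-ah-bh'\\
&\qquad\qquad+cH(K|U,Y^*)+dH(K'|V,X^*).
\end{align*}
By \eqref{eqn:expand}, this is at most
\begin{align*}
\min\{h,h'\}-ah-bh'+o(1)\,(1+h+h').
\end{align*}
Since $\min\{h,h'\}\leq(ah+bh')/(a+b)$, with $a,b>0$ and $a+b>1$, the difference is at most $o(1)$.

\textbf{Decoupling the vertices.} Let $U_k$ and $V_{k'}$ be the channels from $X$ and $Y$ obtained by fixing $K=k$ and $K'=k'$. By \eqref{eqn:Zknown}, we may add $Z$ to the conditioning in the three terms of $\Psi^*(U',V')$ that condition on both vertices, at a cost of $o(1)$. Each term is then an average of the corresponding term of $\Psi(U_k,V_{k'})$. Only the first depends on both $k$ and $k'$, through
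\begin{align*}
\beta_z(k,k')=H(X,Y|U_k,V_{k'},Z=z).
\end{align*}
We show that $\E[\beta_z(K,K')|Z=z]$ changes by $o(1)$ if $K$ and $K'$ are made independent. This gives $\Psi^*(U',V')\leq\Psi_1+o(1)$, as required.

Write $p(u|x,k)=\mu_uf_u(x)$ and $p(v|y,k')=\mu'_vg_v(y)$, where $f_u,g_v$ are probability vectors. Then $\sum_u\mu_u=|\mathcal X|$, $\sum_v\mu'_v=|\mathcal Y|$, and
\begin{align*}
\beta_z(k,k')=\sum_{u,v}\mu_u\mu'_v\,\Gamma_z(f_u,g_v).
\end{align*}
Here $\Gamma_z(f,g)$ is the total mass of $p(x,y|z)f(x)g(y)$ times the entropy of its normalization. This is a continuous function on a product of two simplices, so it is uniformly approximable by polynomials.

Hence, for any $\eta>0$, $\beta_z$ is within $\eta$ of a finite sum $\sum_l\alpha_l(k)\alpha'_l(k')$. The number of terms and the sup norms of the factors are bounded in terms of $\eta$ and the old triple only. By (ii), applied to level sets, $\alpha_l(K)$ and $\alpha'_l(K')$ have covariance $O(m^{-1/2})$ given $Z=z$. Let $m\to\infty$ and then $\eta\to0$.
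\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:lines}]
Here $o(1)$ again refers to $q\to\infty$.

\textbf{The defect.} For a distribution $P$ on $\Omega$, let
\begin{align*}
B(P)=\{\omega:q^{-1.1}\leq P(\omega)\leq q^{-0.9}\}
\end{align*}
if $A(P)$ lies on a line, and let $B(P)$ be empty otherwise. In both cases $B(P)$ lies on a line. We claim that
\begin{align}
\big(1-P(B(P))\big)\log q\leq20D(P)+o(1).\label{eqn:bulk}
\end{align}
Put $A=A(P)$. The mass outside $A$ is less than $1/q$, so $A$ is nonempty and $H(P)\leq\log|A|+o(1)$. We use three facts about $\rho$.

First, $\rho(A)\geq4$ if $|A|\geq4$ and $A$ is not collinear. Take four points of $A$ that are not all on a line. For each of them, some two of the others span a line that misses it. So the other three can be covered by two planes that miss it, and the product of the two affine forms vanishes at exactly those three.

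Second, $\rho(A)\geq6$ if $|A|\geq3q$. Among $3q$ points, one of the $q^2+q+1$ directions is spanned by at most four pairs. Projecting along it leaves at least $3q-4>2q$ points of a plane. A nonzero polynomial of degree at most two has at most $2q$ zeros in a plane, so this six-dimensional space restricts injectively.

Third, $\rho(A)=10$ if $|A|>2q^2$, since a nonzero member of $\mathcal P$ has at most $2q^2$ zeros.

Suppose $A$ is not a collinear set of at least three points. Consider the four ranges $|A|\leq3$, $4\leq|A|<3q$, $3q\leq|A|\leq2q^2$ and $|A|>2q^2$. Up to $o(1)$, the ratio $D(P)/\log q$ is at least $\frac15,\frac25,\frac15,\frac45$, respectively. So \eqref{eqn:bulk} holds.

In the remaining case, $A$ lies on a line $\ell$ and $D(P)=\log q-H(P)$. Let $\kappa$ be the mass of the points with $P(\omega)>q^{-0.9}$. Define a measure $R$ equal to $q^{-0.95}$ at these points, $q^{-1}$ on the rest of $\ell$, and $q^{-4}$ off $\ell$. Its total mass is at most $1+o(1)$, so
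\begin{align*}
H(P)&\leq\sum_\omega P(\omega)\log\frac1{R(\omega)}+o(1)\\
&\leq(1-\kappa/20)\log q+o(1).
\end{align*}
Thus $\kappa\log q\leq20D(P)+o(1)$. The points with $P(\omega)<q^{-1.1}$ have total mass at most $q^{-0.1}+q^{-1}$. This proves \eqref{eqn:bulk}.

\textbf{The permutation.} Given $\sigma$ and two lists $\mathcal L,\mathcal M$ of lines, form a graph on $\Omega$. Join two points if they lie on a line of $\mathcal L$ and their images under $\sigma$ lie on a line of $\mathcal M$. Let $t=\lceil q^{5/2}\rceil$, and choose $\sigma$ uniformly at random.

A list of at most $q^2$ lines covers at most $q^4$ ordered pairs of points. For two such lists, the probability that the graph has a matching of size $t$ is at most
\begin{align*}
\binom{q^4}{t}\,q^{4t}\Big(\frac2{q^3}\Big)^{2t}\leq\Big(\frac{4e}{\sqrt q}\Big)^t.
\end{align*}
There are at most $q^{10q^2}$ pairs of such lists. For large $q$, we may therefore fix $\sigma$ so that none of these graphs has a matching of size $t$. Each then has a vertex cover of size at most $2t$. Splitting longer lists into pieces, any lists of $n_1$ and $n_2$ lines give a graph with a vertex cover of size at most
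\begin{align}
2t\,(1+n_1/q^2)(1+n_2/q^2).\label{eqn:cover}
\end{align}

\textbf{Arbitrary channels.} Put
\begin{align*}
B_u=B(P_{W|U=u}),\qquad B'_v=\sigma^{-1}B(P_{\sigma(W)|V=v}).
\end{align*}
Guess that $W$ is the point of $B_U\cap B'_V$ whenever this set is a singleton. The error probability satisfies
\begin{align}
P_e\leq\Pr[W\notin B_U]+\Pr[W\notin B'_V]+P^*,\label{eqn:Pe}
\end{align}
where $P^*$ is the probability that $B_U\cap B'_V$ contains $W$ and another point.

To bound $P^*$, consider only those $u,v$ whose sets are nonempty, and put $\mu_u=q^{1.9}p(u)$. By Bayes' rule,
\begin{align*}
\mu_u\leq p(u|\omega)\leq q^{0.2}\mu_u\qquad(\omega\in B_u).
\end{align*}
In particular $\mu_u\leq1$, $\sum_u\mu_u\leq q^2$, and $\sum_{u:\,\omega\in B_u}\mu_u\leq1$ for every $\omega$. Define $\mu'_v$ in the same way.

Select each $u$ with probability $\mu_u$ and each $v$ with probability $\mu'_v$, all independently. Let $\Sigma$ be the sum of $|B_u\cap B'_v|$ over the selected pairs for which this size is at least two. Conditional independence of $U$ and $V$ gives
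\begin{align*}
P^*\leq q^{-3}q^{0.4}\,\E\Sigma.
\end{align*}

Let $n_1$ be the number of selected $u$, and $d_1$ the largest number of selected sets $B_u$ through one point. Define $n_2,d_2$ likewise for $v$. Each selected $B_u\cap B'_v$ is a clique in the graph of the corresponding lists of lines. If it has at least two points, at least half of them lie in the vertex cover. By \eqref{eqn:cover},
\begin{align*}
\Sigma\leq4t\cdot d_1(1+n_1/q^2)\cdot d_2(1+n_2/q^2).
\end{align*}
We have $\E n_1^2\leq2q^4$. Also $\E e^{d_1}\leq q^3e^{e-1}$, so $\E d_1^2=O(\log^2q)$. The same bounds hold for $n_2$ and $d_2$. Independence of the two selections and the Cauchy--Schwarz inequality give $\E\Sigma=O(q^{2.5}\log^2q)$. Hence $P^*\log q=o(1)$.

Now \eqref{eqn:bulk} and \eqref{eqn:Pe} yield
\begin{align*}
P_e\log q\leq20\,\E\big[D(P_{W|U})+D(P_{\sigma(W)|V})\big]+o(1).
\end{align*}
Finally, \eqref{eqn:fano} gives $H(W|U,V)\leq4P_e\log q+1/q$.
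\end{IEEEproof}

\end{document}
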